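# Sample Average Approximation for Alpha-Divergence Variational Inference Converges Exponentially Fast for Every Target and Every Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the monotonic algorithm that minimizes an alpha-divergence over an exponential family. It is known to converge exponentially fast when the objective is a Morse function whose initial value exceeds a threshold. We show that the Sample Average Approximation of a continuous family needs neither hypothesis. With $d$ parameters, $n\ge 2d+2$ samples and an arbitrary measurable target, the sampled objective is almost surely Morse. The iterates converge exponentially fast from every starting point. From almost every starting point, they reach a strict local optimum at a rate that we identify exactly. For general exponential families, we prove convergence without Morse or continuity assumptions and for all non-summable step-sizes, and we remove the threshold for finite families and the usual mean-field families. Two examples show that neither hypothesis can simply be deleted in full generality.

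## 1 INTRODUCTION

**Motivations.** Variational Inference replaces an intractable posterior by the closest member of a tractable family. Measuring closeness with an alpha-divergence lets the user decide how much of the posterior mass the approximation should cover [Minka, 2005, Li and Turner, 2016]. The resulting problem is not convex, and usually nothing is known about the target beyond pointwise evaluations. A convergence theorem is therefore most useful when its hypotheses do not involve the target.

**General setting.** Given an unnormalized density $p$, an exponential family $\mathcal Q=\{q_\eta:\eta\in E\}$ and $\alpha\in(0,1)$, the task is to maximize
$$\ell_\alpha(\eta)=\int q_\eta^\alpha\,p^{1-\alpha}\,\mathrm d\nu .$$
The Monotonic Algorithm (MA) of [Daudel et al., 2023] increases $\ell_\alpha$ at every step. [Guilmeau et al., 2025] view it as a Bregman proximal gradient method and show that its limit points are stationary. They obtain geometric rates when the target belongs to $\mathcal Q$ or the divergence is the forward Kullback-Leibler divergence. [Bertholom et al., 2024] obtain geometric rates for other targets under assumptions on the trajectory.

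The closest result to ours is [Bertholom et al., 2026, Theorem 1]. It gives almost sure geometric convergence to a local maximizer when $\ell_\alpha$ is Morse and a random initial point has objective value above a threshold. Recent general theorems for Bregman methods [Chen et al., 2026] concern bounded sequences and separable kernels, and do not remove these hypotheses.

**Sample Average Approximation.** To make the MA implementable, [Bertholom et al., 2026] freeze a sample and run the exact algorithm on the resulting finite family. Both hypotheses are troublesome for this Sample Average Approximation (SAA). The authors report that the threshold is rarely met in practice, and they suggest that a weaker condition should suffice. Outside the well-specified case, they support the Morse property only by a plausibility argument. They also leave open the effect of solving each update inexactly.

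**Theoretical Guarantees.** We prove that the SAA converges exponentially fast with no condition on the target or on the initial point (Theorem 2). Two new facts are responsible. First, the boundary of the mean space of a finite family repels the iterates, whatever the value of the objective. Second, the randomness of the sample alone makes the objective Morse. This holds at a fixed sample size, for a merely measurable target, and even if the population objective is degenerate. In comparison, [Mei et al., 2018] transfer the Morse property from a population risk to an empirical risk, with high probability and for large samples.

We also strengthen the convergence theorem for general exponential families (Theorem 1), and we treat inexact updates (Proposition 2).

## 2 FRAMEWORK

### 2.1 General setting

Let $\nu$ be a non-null measure on a measurable space $(\mathsf Y,\mathcal Y)$. No topology on $\mathsf Y$ is needed. A *target* is a measurable function $p$ with $p>0$ $\nu$-almost everywhere and $\int p\,\mathrm d\nu<\infty$. We write $\mu_1$ for the finite measure $p\,\mathrm d\nu$. Hölder's inequality gives $0<\ell_\alpha\le\mu_1(\mathsf Y)^{1-\alpha}$.

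### 2.2 Exponential families

Let $S:\mathsf Y\to\mathbb R^d$ be measurable, and set
$$q_\eta=e^{\langle\eta,S\rangle-A(\eta)},\qquad A(\eta)=\ln\int e^{\langle\eta,S\rangle}\mathrm d\nu,\qquad E=\{A<\infty\}.$$
All families are *regular* ($E$ is non-empty and open) and *minimal* ($S$ is not almost everywhere confined to an affine hyperplane). Then $A$ is analytic, and $\nabla A$ is a diffeomorphism from $E$ onto the interior $F$ of the closed convex hull of the support of $\nu\circ S^{-1}$ [Brown, 1986, Chapters 2 and 3].

### 2.3 Alpha-divergence minimization algorithm

For $s\in\{\alpha,1\}$, let $\mathbf m_s(\eta)$ and $\mathbf v_s(\eta)$ be the mean and covariance of $S$ under the probability density $\pi_{s,\eta}\propto q_\eta^sp^{1-s}$. Minimality gives $\mathbf v_s\succ0$. It is convenient to work with
$$L(\eta)=\frac{\ln\ell_\alpha(\eta)}{\alpha}=\frac{B(\alpha\eta)}{\alpha}-A(\eta),\qquad B(\phi)=\ln\int e^{\langle\phi,S\rangle}p^{1-\alpha}\mathrm d\nu .$$
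The convex function $B$ is finite, hence analytic, on the open set $\alpha E$. Thus $L$ is analytic, with gradient $\mathbf m_\alpha-\mathbf m_1$ and Hessian $\alpha\mathbf v_\alpha-\mathbf v_1$.

The MA is the recursion $\eta_{k+1}=\mathcal M_{\gamma_k}(\eta_k)$, where
$$\mathbf m_1(\mathcal M_\gamma(\eta))=\gamma\,\mathbf m_\alpha(\eta)+(1-\gamma)\,\mathbf m_1(\eta).\tag{1}$$
This defines $\mathcal M_\gamma$ on all of $E$ for every $\gamma\in(0,1]$. Indeed, $\mathbf m_\alpha(\eta)$ lies in the closure of $F$. If it were on the boundary, a supporting hyperplane would contain $S$ almost surely under $\pi_{\alpha,\eta}$, hence $\nu$-almost everywhere, against minimality.

The fixed points of $\mathcal M_\gamma$ are the critical points of $\ell_\alpha$, and we denote their set by $\mathrm{Fix}(\mathcal M)$. Let $\rho(\eta)>0$ be the largest eigenvalue of $\alpha\,\mathbf v_1(\eta)^{-1}\mathbf v_\alpha(\eta)$. At a critical point, the Hessian of $\ell_\alpha$ is negative semidefinite if and only if $\rho\le1$, and negative definite if and only if $\rho<1$.

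## 3 DISCRETIZED ALGORITHM

**Discretized family.** The SAA is applied to families that are continuous in the following sense.

**(B1)** For all $u\ne0$ and $M\in\mathbb R$, $\nu(\{\langle u,S\rangle=M\})=0$.

This is the form in which Assumption (A2) of [Bertholom et al., 2026] is used in the proof of their Proposition 1. Gaussian, gamma, Dirichlet and von Mises-Fisher families satisfy it.

Given $\eta_\diamond\in E$, draw $y_1,\dots,y_n$ independently from $q_{\eta_\diamond}$, and replace $\nu$ by $\widehat\nu_n=n^{-1}\sum_i\delta_{y_i}/q_{\eta_\diamond}(y_i)$. The resulting family $\widehat{\mathcal Q}_n$ has parameter space $\mathbb R^d$. By the proposition just cited, it is almost surely minimal when $n\ge d+1$. Its objective is
$$\widehat\ell_{\alpha,n}(\eta_\diamond+\theta)=\frac{n^{-1}\sum_iw_i\,e^{\alpha\langle\theta,s_i\rangle}}{\big(n^{-1}\sum_ie^{\langle\theta,s_i\rangle}\big)^{\alpha}},\qquad s_i=S(y_i),\quad w_i=\Big(\frac{p(y_i)}{q_{\eta_\diamond}(y_i)}\Big)^{1-\alpha}.\tag{2}$$

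**SAA algorithm.** The SAA is the MA run on $\widehat{\mathcal Q}_n$. When we discuss it, $\mathbf m_s$, $\mathbf v_s$ and $\rho$ refer to this family.

## 4 CONVERGENCE GUARANTEES

### 4.1 Assumptions

Besides topological conditions on $\mathsf Y$ and $\nu$, [Bertholom et al., 2026, Theorem 1] requires the following.

a) The statistic $S$ is continuous.

b) The function $\ell_\alpha$ is Morse, that is, its Hessian is invertible at every critical point.

c) The law of $\eta_0$ charges no manifold of dimension less than $d$.

d) Almost surely, $\ell_\alpha(\eta_0)>\Pi_{\mathcal Q,p}^{1-\alpha}$. Here $\Pi_{\mathcal Q,p}$ is the supremum of $\mu_1(\{\langle u,S\rangle=M\})$ over $M\in\mathbb R$ and the asymptotic directions $u$ of $E$.

e) The step-sizes follow one of two rules. Since every step-size is admissible (Section 2.3), both rules produce a constant $\gamma$.

The conclusion is that $\eta_k$ converges almost surely to a point $\eta_\star$ with $\rho(\eta_\star)<1$, and that the error is $\mathcal O(r^k)$ for every $r>1-\gamma(1-\rho(\eta_\star))$.

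We allow any fixed sequence of step-sizes satisfying

**(D)** $\gamma_k\in(0,1]$ and $\tau_k:=\sum_{j<k}\gamma_j\to\infty$.

For a unit vector $u$, let $M_u\le\infty$ be the essential supremum of $\langle u,S\rangle$. Our threshold involves only supporting hyperplanes:
$$\Pi^\partial=\sup_{\|u\|=1}\mu_1(\{\langle u,S\rangle=M_u\}).$$
If $M_u<\infty$, then $E+ru\subset E$ for all $r\ge0$. Hence $\Pi^\partial\le\Pi_{\mathcal Q,p}$.

No threshold is needed under the next assumption, which concerns the family alone.

**(B2)** The family is a product of $J\ge1$ factors: $\nu=\nu_1\otimes\dots\otimes\nu_J$ and $S(y)=(S_1(y^1),\dots,S_J(y^J))$. Each factor is of one of three types.

- *Continuous:* no supporting hyperplane of the convex support of $S_j$ has positive measure.
- *Finite:* $S_j$ takes finitely many values.
- *Counting:* $S_j$ takes values in $\mathbb N=\{0,1,\dots\}$, and each value has positive measure.

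This covers the families satisfying (B1), the Bernoulli, categorical, Ising, Poisson and geometric families, the discretized family $\widehat{\mathcal Q}_n$, and all finite products of these.

Finally, a subset of $\mathbb R^d$ is *thin* if countably many Lipschitz submanifolds of dimension less than $d$ cover it. Thin sets are Lebesgue-null.

### 4.2 Main theorems

**Theorem 1.** *Let $p$ be a target and assume* (D). *Set $E_0=E$ if* (B2) *holds, and $E_0=\{\ell_\alpha>(\Pi^\partial)^{1-\alpha}\}$ otherwise. For every $\eta_0\in E_0$, the MA converges to some $\eta_\star\in\mathrm{Fix}(\mathcal M)$, and the following assertions hold.*

*(i) For some $c>0$, $\|\eta_k-\eta_\star\|=\mathcal O(\tau_k^{-c})$. If the Hessian of $\ell_\alpha$ at $\eta_\star$ is invertible, then $\|\eta_k-\eta_\star\|=\mathcal O(e^{-c\tau_k})$ for some $c>0$.*

*(ii) If $\rho(\eta_\star)<1$, the following limit exists and is finite:*
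$$\lim_{k\to\infty}\frac{\|\mathbf v_1(\eta_\star)^{1/2}(\eta_k-\eta_\star)\|}{\prod_{j<k}\big(1-\gamma_j(1-\rho(\eta_\star))\big)}.\tag{3}$$

*(iii) For $\eta_0$ outside a thin set, $\rho(\eta_\star)\le1$, and the limit* (3) *is positive whenever $\rho(\eta_\star)<1$.*

If $\ell_\alpha$ is Morse, the case $\rho(\eta_\star)=1$ cannot occur. We then recover the theorem of [Bertholom et al., 2026], with more initial points and step-sizes, without a), and with the exact rate in place of an upper bound. (If c) is read for smooth manifolds only, their Lemma 14 shows that the initial points leading to $\rho(\eta_\star)>1$ still have probability zero in their setting.)

For the SAA, the Morse property can be proved, which gives our principal result.

**Theorem 2.** *Let $\mathcal Q$ satisfy* (B1), *let $p$ be any target, and let $\alpha\in(0,1)$. Suppose that either*

- *(a) $\eta_\diamond\in E$ is arbitrary and $n\ge2d+2$, or*
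- *(b) $\eta_\diamond$ is drawn from a law that charges no smooth submanifold of dimension less than $d$, and $n\ge d+1$.*

*Then, almost surely, $\widehat\ell_{\alpha,n}$ is Morse and has finitely many critical points, and the following holds for all step-sizes satisfying* (D).

*(i) From every $\eta_0\in\mathbb R^d$, the SAA converges to a critical point $\eta_\star$ of $\widehat\ell_{\alpha,n}$, and $\|\eta_k-\eta_\star\|=\mathcal O(e^{-c\tau_k})$ for some $c>0$.*

*(ii) For $\eta_0$ outside a thin set, $\eta_\star$ is a strict local maximizer, $\rho(\eta_\star)<1$, and the limit* (3) *belongs to $(0,\infty)$.*

With unit step-sizes, (ii) says that the error is of exact order $\rho(\eta_\star)^k$. We add three remarks on the scope of the theorem.

- Assertion (i) covers the choice $\eta_0=\eta_\diamond$ made in [Bertholom et al., 2026, Algorithm 1].
- The thin set in (ii) depends on $\eta_\diamond$ and on the sample. It is almost surely avoided by adding to $\eta_\diamond$ an arbitrarily small Gaussian perturbation, independent of both. We do not claim (ii) for the unperturbed choice.
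- As in the earlier work, the rates are asymptotic and concern the sampled objective.

### 4.3 Proof outline and key insights

The first step is to keep the trajectory in a compact set.

**Theorem 3.** *For every $\eta_0\in E_0$ and all step-sizes in $(0,1]$, the iterates remain in a compact subset of $E$.*

Level sets cannot prove this under (B2), since they may be unbounded. Instead, consider a finite family and an affine function $h\ge0$ that defines a facet of the mean polytope. The density $\pi_{\alpha,\eta}$ raises small probabilities to the power $\alpha$, and this gives
$$h(\mathbf m_\alpha(\eta))\ge c\,h(\mathbf m_1(\eta))^\alpha.\tag{4}$$
Since $\alpha<1$, an iterate close to the facet moves away from it. The proof is in Appendix A.1.

Theorem 1 then follows by adapting known techniques (Appendices A.2 and A.3). We use the Łojasiewicz inequality as in [Absil et al., 2005, Attouch and Bolte, 2009]. We also use an invariant cone, in the line of work on saddle avoidance by [Lee et al., 2016, Panageas et al., 2019, Muşat and Boumal, 2026]. The same cone gives the lower bound on the rate.

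The main difficulty lies in the next statement.

**Theorem 4.** *Under the assumptions of Theorem 2, $\widehat\ell_{\alpha,n}$ is almost surely Morse.*

Case (b) follows from Sard's theorem, because $\eta_\diamond$ acts as a linear tilt. In case (a) there is no free parameter to perturb. The weight $w_i$ is a function of $y_i$, so the law of $(s_i,w_i)$ is typically singular, and this function need not be continuous.

We first use o-minimal geometry to reduce to points that move on analytic manifolds. If a degenerate critical point persisted as they move, a dimension count would force an explicit function to be constant on one of the manifolds. Ax's theorem on the transcendence of exponentials then shows that the critical point cannot move. Finally, a critical point that does not move must fit every sample point exactly, and its Hessian is then negative definite. Appendix A.4 gives the details.

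### 4.4 An explicit attracting set for the discretized version

With unit step-sizes, stability takes a non-asymptotic form. Let $\mathsf Y$ be finite, with $\nu$ charging every point. Any $d+1$ points with affinely independent statistics determine a unique pair $(\beta,\beta_0)$ such that $\ln p=\langle\beta,S\rangle+\beta_0$ at those points. Let $\Theta$ be the convex hull of all the slopes $\beta$ obtained in this way.

**Proposition 1.** *For all $\eta\in\mathbb R^d$, $\mathcal M_1(\eta)\in\alpha\eta+(1-\alpha)\Theta$. Consequently $\mathrm{Fix}(\mathcal M)\subset\Theta$, and with unit step-sizes,*
$$\mathrm{dist}(\eta_k,\Theta)\le\alpha^k\,\mathrm{dist}(\eta_0,\Theta)\qquad\text{for all }k\ge0.$$

## 5 EXAMPLES AND PRACTICAL CONSIDERATIONS

### 5.1 A threshold is needed for general families

Let $\nu=\delta_0+\mathrm{Leb}$ on $[0,\infty)$ and $S(y)=y$. Set $p(0)=1$ and $p(y)^{1-\alpha}=\alpha^2e^{-y}$ for $y>0$. Then $E=(-\infty,0)$ and $\Pi^\partial=1$. For $r>0$,
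$$\mathbf m_\alpha(-r)\le\frac{\alpha^2}{(1+\alpha r)^2}<\frac1{r(1+r)}=\mathbf m_1(-r).$$
There is no fixed point, so no trajectory converges in $E$ under (D). Yet
$$\ell_\alpha(-r)=\frac{1+\alpha^2/(1+\alpha r)}{(1+1/r)^\alpha}\longrightarrow1\qquad(r\to\infty).$$
In this example, no smaller number can replace the threshold of Theorem 1.

### 5.2 A fixed finite family can be degenerate

Let $\mathsf Y=\{-1,0,1\}$ and $S(y)=y$, and let $\nu$ have masses $(\alpha/3,1,\alpha/3)$. For $\zeta\in\mathbb R$, set $p(y)^{1-\alpha}=e^{\zeta y}/\nu(\{y\})$. Put $B_0(\phi)=\ln(1+2\cosh\phi)$. Then $L'(\eta)$ has the sign of $\zeta-Z(\eta)$, where $Z(\eta)=(B_0')^{-1}(A'(\eta))-\alpha\eta$.

We have $Z'(0)=\alpha/(1+2\alpha/3)-\alpha<0$, and $Z(\eta)=(1-\alpha)\eta+\mathcal O(1)$ as $\eta\to-\infty$. Hence the analytic function $Z$ has a strict local maximum at some $\eta_\star<0$. Choose $\zeta=Z(\eta_\star)$. Then $L'$ vanishes at $\eta_\star$ and is positive on both sides of it.

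The map $\mathcal M_1$ is strictly increasing, so all initial points in an interval to the left of $\eta_\star$ converge to $\eta_\star$, which is not a local maximizer. Since $\mathcal M_1'(\eta_\star)=1$, the convergence is not geometric. The randomness of the sample is therefore essential in Theorem 2.

### 5.3 Practical considerations

In practice, the update is computed by an inner solver that stops once
$$\|\mathbf m_1(\eta_{k+1})-\mathbf m_\alpha(\eta_k)\|\le\varepsilon_k.\tag{5}$$
[Bertholom et al., 2026, Section 5.3] leave open whether such iterates approach a neighborhood of a fixed point. The next result shows that they do. By Theorem 4, it applies almost surely to the SAA.

**Proposition 2.** *Let $\mathsf Y$ be finite and let $\ell_\alpha$ be Morse. For every $\eta_0$, there are $\bar\varepsilon,C>0$ with the following property. For any sequence starting at $\eta_0$ and satisfying* (5) *with $\sup_k\varepsilon_k\le\bar\varepsilon$, there is $\eta_\star\in\mathrm{Fix}(\mathcal M)$ such that*
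$$\limsup_k\|\eta_k-\eta_\star\|\le C\limsup_k\varepsilon_k.$$

# Supplementary Materials

## A PROOFS

### A.1 Stability of the iterates

The following lemma sharpens [Bertholom et al., 2026, Theorem 4].

**Lemma 1.** *Let $(\eta_j)$ be a sequence in $E$.*

*(i) If it converges to a boundary point of $E$, then $\ell_\alpha(\eta_j)\to0$.*

*(ii) If $\|\eta_j\|\to\infty$ and $u_j=\eta_j/\|\eta_j\|\to u$, then $\limsup_j\ell_\alpha(\eta_j)\le\mu_1(\{\langle u,S\rangle=M_u\})^{1-\alpha}$.*

*Proof.* The functions $(q_{\eta_j}/p)^\alpha$ are bounded in $L^{1/\alpha}(\mu_1)$, hence uniformly integrable. Therefore $\int_Dq_{\eta_j}^\alpha p^{1-\alpha}\mathrm d\nu\to0$ whenever $q_{\eta_j}\to0$ pointwise on $D$.

In case (i), Fatou's lemma gives $A(\eta_j)\to\infty$, so we can take $D=\mathsf Y$.

In case (ii), fix $y$ and $b$ with $\langle u,S(y)\rangle<b<M_u$. For $R$ large, the set $D'=\{\langle u,S\rangle>b,\ \|S\|\le R\}$ has positive measure, which is finite because $E\neq\emptyset$. Restricting the integral that defines $A$ to $D'$ yields
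$$\ln q_{\eta_j}(y)\le\|\eta_j\|\big(\langle u_j,S(y)\rangle-b+R\|u_j-u\|\big)-\ln\nu(D')\longrightarrow-\infty.$$
So we can take $D=\{\langle u,S\rangle<M_u\}$. Hölder's inequality bounds the integral over the complement by the stated quantity. □

*Proof of Theorem 3.* Put $\varkappa=\ell_\alpha(\eta_0)>0$. By monotonicity ([Daudel et al., 2023, Corollary 1]; see also (8) below), $\ell_\alpha(\eta_k)\ge\varkappa$ for all $k$. If $\varkappa>(\Pi^\partial)^{1-\alpha}$, Lemma 1 shows that $\{\ell_\alpha\ge\varkappa\}$ is compact, and we are done.

Assume now (B2). Write $\eta_k=(\eta_k^1,\dots,\eta_k^J)\in E_1\times\dots\times E_J$, and let $q_k^j$ be the $j$-th factor of $q_{\eta_k}$. We ignore the values of a finite factor that have measure zero. Constants below do not depend on $k$.

**Step 1: consequences of monotonicity.** Let $p_j$ be the $j$-th marginal of $p$. Hölder's inequality in the other variables gives
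$$\varkappa\le\int(q_k^j)^\alpha p_j^{1-\alpha}\,\mathrm d\nu_j.$$
Apply Lemma 1 to the $j$-th factor with target $p_j$. For a continuous factor, $(\eta_k^j)_k$ stays in a compact subset of $E_j$. For a counting factor, $S_j$ is unbounded above, so no subsequence tends to $\sup E_j$. Thus $\eta_k^j\le\bar\eta^j$ for some $\bar\eta^j\in E_j$.

**Step 2: lower bounds on the densities.** For each $i$, there is a finite set of non-negative functions, none of them $\nu_i$-almost everywhere zero, such that every $q_k^i$ dominates one of them.

- For a continuous factor, take $\exp(-R(1+\|S_i\|))$ with $R$ large.
- For a finite factor with $N$ values $x$, take the functions $\mathbb 1_{\{S_i=x\}}/(N\nu_i(S_i=x))$. Indeed, some value has probability at least $1/N$.
- For a counting factor, take $e^{-A_i(\bar\eta^i)}\mathbb 1_{\{S_i=0\}}$, since its log-partition function $A_i$ is increasing.

Fix a finite or counting factor $j$ and a value $x$ of $S_j$. Let $Q_k(x)$ be the probability of $\{S_j=x\}$ under $q_{\eta_k}$. On this event, $q_k^j=Q_k(x)/\nu_j(S_j=x)$. We bound the other factors from below as above, and use that $p>0$ and that $\ell_\alpha$ is bounded. Taking a minimum over finitely many positive integrals gives $c_x>0$ such that
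$$\int_{\{S_j=x\}}\pi_{\alpha,\eta_k}\,\mathrm d\nu\ge c_x\,Q_k(x)^\alpha.\tag{6}$$

**Step 3: repulsion.** For a finite factor, let $h$ be an affine function that is non-negative on the convex hull of the values of $S_j$ and vanishes there exactly on a facet. Let $X_h$ be the set of values at which $h>0$. For a counting factor, let $h(x)=x$ and $X_h=\{1\}$. In both cases,
$$h_k:=\mathbb E_{q_{\eta_k}}[h(S_j)]\le C\max_{x\in X_h}Q_k(x).$$
For a counting factor, this holds with $C=\sum_{x\ge1}x\,e^{\bar\eta^j(x-1)}\nu_j(S_j=x)/\nu_j(S_j=1)<\infty$.

Together with (6), this gives $\mathbb E_{\pi_{\alpha,\eta_k}}[h(S_j)]\ge c\,h_k^\alpha$ for some $c>0$. By (1),
$$h_{k+1}\ge(1-\gamma_k)h_k+\gamma_k\,c\,h_k^\alpha\ge\min\big(h_k,\,c^{1/(1-\alpha)}\big).$$
Hence $\inf_kh_k>0$. For a finite factor, the mean of $S_j$ therefore stays in a compact subset of the interior of the polytope. For a counting factor, it stays in a compact subset of $(0,\infty)$, by Step 1. In both cases $(\eta_k^j)_k$ stays in a compact subset of $E_j$. □

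For a single finite factor, Step 1 is not used, and the argument proves (4) for all $\eta\in\mathbb R^d$.

### A.2 Convergence of the whole sequence

*Proof of Theorem 1: convergence and Assertion (i).* By Theorem 3, the iterates lie in a compact convex subset of $E$. On this set, $a\,\mathrm{Id}\preceq\mathbf v_1\preceq b\,\mathrm{Id}$ for some $a,b>0$. Put $\Delta_k=\eta_{k+1}-\eta_k$ and $g_k=\nabla L(\eta_k)$. Since $\mathbf m_1(\eta_{k+1})-\mathbf m_1(\eta_k)=\gamma_kg_k$,
$$\gamma_k\langle g_k,\Delta_k\rangle\ge a\|\Delta_k\|^2,\qquad\gamma_k\|g_k\|\le b\|\Delta_k\|.\tag{7}$$
Convexity of $B$ and strong convexity of $A$ give
$$L(\eta_{k+1})-L(\eta_k)\ge\langle\mathbf m_\alpha(\eta_k)-\mathbf m_1(\eta_{k+1}),\Delta_k\rangle+\frac a2\|\Delta_k\|^2.$$
The inner product equals $(1-\gamma_k)\langle g_k,\Delta_k\rangle$. By (7),
$$L(\eta_{k+1})-L(\eta_k)\ge\frac a{2\gamma_k}\|\Delta_k\|^2\ge\frac a{2b}\|g_k\|\|\Delta_k\|\ge\frac a{2b^2}\gamma_k\|g_k\|^2.\tag{8}$$

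Thus $\sum_k\gamma_k\|g_k\|^2<\infty$. By (D) and compactness, a subsequence of the iterates converges to a critical point $\eta_\star$. The gap $e_k=L(\eta_\star)-L(\eta_k)$ decreases to zero. If it vanishes, the sequence is eventually constant by (8), so assume $e_k>0$ for all $k$.

Since $L$ is analytic, there are $\vartheta\in[1/2,1)$, $c_0>0$ and a ball $U$ centered at $\eta_\star$ on which $\|\nabla L\|\ge c_0|L-L(\eta_\star)|^\vartheta$ [Łojasiewicz, 1965]. If the Hessian at $\eta_\star$ is invertible, Taylor's formula allows $\vartheta=1/2$. For $\eta_k\in U$, (8) and the concavity of $t\mapsto t^{1-\vartheta}$ yield
$$\|\Delta_k\|\le C\big(e_k^{1-\vartheta}-e_{k+1}^{1-\vartheta}\big),\qquad e_{k+1}\le e_k-c_1\gamma_ke_k^{2\vartheta},$$
with constants $C,c_1>0$.

Choose an index at which $\|\eta_k-\eta_\star\|+Ce_k^{1-\vartheta}$ is smaller than the radius of $U$. Summing the first inequality shows, by induction, that all later iterates stay in $U$. It also shows that they converge, necessarily to $\eta_\star$, with $\|\eta_k-\eta_\star\|\le Ce_k^{1-\vartheta}$.

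If $\vartheta=1/2$, the second inequality gives $e_k=\mathcal O(e^{-c_1\tau_k})$. If $\vartheta>1/2$, convexity gives $e_{k+1}^{1-2\vartheta}\ge e_k^{1-2\vartheta}+c_1(2\vartheta-1)\gamma_k$, so $e_k=\mathcal O(\tau_k^{-1/(2\vartheta-1)})$. □

### A.3 Exact rate and avoidance of saddle points

Fix a critical point $\eta_\star$, put $\mathbf v=\mathbf v_1(\eta_\star)$, and use the coordinate $z=\mathbf v^{-1/2}(\mathbf m_1(\eta)-\mathbf m_1(\eta_\star))$. Then $\|z\|\sim\|\mathbf v^{1/2}(\eta-\eta_\star)\|$ as $\eta\to\eta_\star$, and (1) becomes
$$z_{k+1}=z_k+\gamma_k\big(\Lambda z_k+R(z_k)\big),\qquad\Lambda=\alpha\,\mathbf v^{-1/2}\mathbf v_\alpha(\eta_\star)\mathbf v^{-1/2}-\mathrm{Id}.\tag{9}$$
Here $R(0)=0$, and $\|R(z)-R(z')\|\le C\max(\|z\|,\|z'\|)\|z-z'\|$ near $0$. The matrix $\Lambda$ is symmetric, its eigenvalues exceed $-1$, and the largest one is $\lambda=\rho(\eta_\star)-1$. Put $\Gamma_k=\prod_{j<k}(1+\gamma_j\lambda)$.

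*Proof of Theorem 1-(ii).* Here $\lambda<0$, and Assertion (i) gives $\|z_k\|=\mathcal O(e^{-c\tau_k})$. Since $\gamma_k\le1$, comparison with an integral gives
$$\sum_k\gamma_k\|z_k\|<\infty.\tag{10}$$
We have $1+\gamma_k\lambda\ge\rho(\eta_\star)$. Hence, for large $k$,
$$\frac{\|z_{k+1}\|}{\Gamma_{k+1}}\le\Big(1+\frac{C\gamma_k\|z_k\|}{\rho(\eta_\star)}\Big)\frac{\|z_k\|}{\Gamma_k}.$$
By (10), the product of these factors converges. Dividing $\|z_k\|/\Gamma_k$ by the partial products gives a non-increasing sequence, so $\|z_k\|/\Gamma_k$ has a finite limit. □

*Proof of Theorem 1-(iii).* Let $\eta_\star$ be any critical point with $\lambda\ne0$, and let $V$ be the eigenspace of $\Lambda$ for $\lambda$. Let $\lambda'$ be the next largest eigenvalue, or $-1$ if there is none. Choose a small open ball $U$ around $z=0$ on which $4C\|z\|\le\min(\lambda-\lambda',|\lambda|)$.

Consider two trajectories $(z_k)$ and $(z_k')$ that stay in $U$ from time $T$ on, with $z_T\ne z_T'$. Let $a_k$ and $b_k$ be the norms of the components of $z_k-z'_k$ in $V$ and $V^\perp$, and put $\delta_k=C\max(\|z_k\|,\|z_k'\|)$. If $k\ge T$ and $a_k\ge b_k$, then (9) gives
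$$a_{k+1}\ge(1+\gamma_k\lambda-2\gamma_k\delta_k)\,a_k\ge(1+\gamma_k\lambda'+2\gamma_k\delta_k)\,a_k\ge b_{k+1},$$
and the first factor is positive. Suppose that $a_T\ge b_T$. Then $a_T>0$, and these inequalities hold for all $k\ge T$.

- If $\lambda>0$, then $a_{k+1}\ge(1+\gamma_k\lambda/2)a_k$. By (D), $a_k\to\infty$, which is impossible in $U$.
- If $\lambda<0$ and both trajectories tend to $0$, then $\sum_k\gamma_k\delta_k<\infty$ by (10). Hence $\liminf_ka_k/\Gamma_k>0$, and the trajectories cannot both be $o(\Gamma_k)$.

Let $W(\eta_\star,T)$ be the set of positions at time $T$ of the trajectories that stay in $U$ from time $T$ on and, if $\lambda<0$, are also $o(\Gamma_k)$. We have shown that $a_T<b_T$ for any two distinct points of this set. It is therefore the graph of a Lipschitz map from a subset of $V^\perp$ to $V$. This map has a Lipschitz extension to $V^\perp$, so $W(\eta_\star,T)$ is thin.

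The Jacobian of $\mathcal M_\gamma$ at $\eta$ is the invertible matrix
$$\mathbf v_1(\mathcal M_\gamma(\eta))^{-1}\big(\gamma\alpha\mathbf v_\alpha(\eta)+(1-\gamma)\mathbf v_1(\eta)\big).$$
Thus $\eta_0\mapsto z_T$ is a local diffeomorphism. Covering $E$ by countably many open sets on which it is a diffeomorphism shows that the preimage of $W(\eta_\star,T)$ is thin.

The critical points with $\rho<1$ are isolated, hence countable. Those with $\rho>1$ can be covered by the neighborhoods $U$ of countably many of them. Take the union of the above preimages over these two countable collections and over $T\in\mathbb N$. This set is thin, and it contains every initial point for which (iii) fails. □

### A.4 The sampled objective is almost surely Morse

**Tools.** *Definable* means definable with real parameters in the structure $\mathbb R_{\mathrm{an},\exp}$. This includes every set described by a first-order formula in polynomials, $\exp$ and other definable sets. We use the following published results.

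**(O1)** Every definable set is a finite disjoint union of *cells*, which are connected definable analytic submanifolds. The cells can be chosen so that a given definable map is analytic on each of them [van den Dries and Miller, 1994].

**(O2)** A definable family of non-empty sets admits a definable selection [van den Dries, 1998, Chapter 6].

**(O3)** Definable maps do not increase dimension. For a definable set $D\subset\mathbb R^a\times\mathbb R^b$, the points of $\mathbb R^a$ whose fiber has dimension $e$ form a definable set $D_e$. The part of $D$ above $D_e$ has dimension $\dim D_e+e$ [van den Dries, 1998, Chapter 4].

**(Ax)** If $f_1,\dots,f_N\in\tau\mathbb C[[\tau]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(f_1,\dots,f_N,e^{f_1},\dots,e^{f_N})$ has transcendence degree at least $N$ over $\mathbb C$ [Ax, 1971].

By (O1), definable sets are Borel. Moreover, a definable subset of a product of cells has full dimension if and only if its relative interior is non-empty.

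**An additive form of the objective.** Let $\mathsf X=\mathbb R^d\times(0,\infty)$. For $z=(s,w)\in\mathsf X$ and $\xi=(\theta,c)\in\mathbb R^{d}\times\mathbb R$, put
$$\sigma(z)=(s,1),\qquad r_\xi(z)=w\,e^{\alpha\langle\xi,\sigma(z)\rangle}-e^{\langle\xi,\sigma(z)\rangle}.$$
For $x=(x_1,\dots,x_n)\in\mathsf X^n$ with $x_i=(s_i,w_i)$, define
$$G_x(\xi)=\frac{e^{\alpha c}}{\alpha}W-e^cZ,\qquad W=\sum_iw_ie^{\alpha\langle\theta,s_i\rangle},\qquad Z=\sum_ie^{\langle\theta,s_i\rangle}.$$
Its gradient is
$$\nabla G_x(\xi)=\sum_ir_\xi(x_i)\,\sigma(x_i).\tag{11}$$

The derivative $\partial_cG_x$ vanishes exactly at $c_x(\theta)=\ln(W/Z)/(1-\alpha)$. The function
$$\bar G_x(\theta):=G_x(\theta,c_x(\theta))=\frac{1-\alpha}{\alpha}\Big(\frac{W}{Z^\alpha}\Big)^{1/(1-\alpha)}$$
is a positive multiple of a positive power of (2), so the two have the same degenerate critical points. Furthermore, $\nabla G_x(\theta,c_x(\theta))=(\nabla\bar G_x(\theta),0)$. Differentiating this identity along a null vector of the Hessian of $\bar G_x$ shows that a degenerate critical point of (2) gives one of $G_x$. For case (a), it thus suffices to study the definable set
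$$\mathcal B=\{x\in\mathsf X^n:\ G_x\text{ has a degenerate critical point}\}.$$

Call a cell $C\subset\mathsf X$ *spanning* if no function $\langle v,\sigma\rangle$ with $v\ne0$ vanishes identically on $C$. By analytic continuation, no such function then vanishes identically on a non-empty open subset of $C$. In particular, for $u\ne0$, the function $\langle u,s\rangle$ is non-constant on every non-empty open subset of $C$.

**Lemma 2.** *Let $n\ge2d+2$, and let $C=C_1\times\dots\times C_n$ be a product of spanning cells. Then $\dim(\mathcal B\cap C)<\dim C$.*

*Proof.* Suppose not. By (O2) and (O1), there are a non-empty definable open set $O\subset C$ and definable analytic maps $\xi=(\theta,c):O\to\mathbb R^{d+1}$ and $v:O\to\mathbb S^d$ such that
$$\nabla G_x(\xi(x))=0,\qquad\nabla^2G_x(\xi(x))\,v(x)=0\qquad(x\in O).\tag{12}$$
For $\omega=(\xi,v)\in\mathbb R^{d+1}\times\mathbb S^d$, define $h_\omega(z)=r_\xi(z)\langle v,\sigma(z)\rangle$, and write $\omega(x)=(\xi(x),v(x))$. We proceed in four steps.

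**Step 1.** After shrinking $O$ and relabeling, $h_{\omega(x)}$ is constant on $C_1$ for every $x\in O$.

**Step 2.** The map $\theta$ is constant.

**Step 3.** The map $c$ is constant.

**Step 4.** The previous steps contradict (12).

*Proof of Step 1.* Differentiate the first identity in (12) with respect to $x_i$ along $C_i$, and take the inner product with $v(x)$. The term containing the derivative of $\xi$ vanishes, by the second identity and the symmetry of the Hessian. By (11), what remains says that $x_i$ is a critical point of the restriction of $h_{\omega(x)}$ to $C_i$. This holds for every $i$.

We now count dimensions, in the spirit of [Sontag, 2002]. Let $\Omega$ be the definable set of those $\omega$ for which $h_\omega$ is non-constant on each $C_i$. Then $\dim\Omega\le2d+1$. For $\omega\in\Omega$, the critical set of $h_\omega$ on $C_i$ is definable. It has empty interior by analyticity, so its dimension is at most $\dim C_i-1$. By (O3), the definable set
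$$\{(\omega,x)\in\Omega\times C:\ x_i\text{ is critical for }h_\omega|_{C_i}\text{ for all }i\}$$
has dimension at most $2d+1+\dim C-n<\dim C$. Its projection to $C$ contains $\{x\in O:\omega(x)\in\Omega\}$.

Therefore one of the $n$ definable sets $\{x\in O:h_{\omega(x)}\text{ is constant on }C_i\}$ has non-empty interior, say the first. We replace $O$ by a box $O_1\times\dots\times O_n$ inside it, where each $O_i$ is open and connected in $C_i$. The constant value $\kappa(x)=h_{\omega(x)}(x_1)$ is analytic in $x$.

*Proof of Step 2.* If $\theta$ is not constant, there is an analytic arc $\tau\mapsto x(\tau)$ in $O$ along which $\theta'(0)\ne0$. Regard $\xi$, $v$ and $\kappa$ as power series in $\tau$. Let $\mathbb K\subset\mathbb C((\tau))$ be the field generated over $\mathbb C$ by $\kappa$, $\kappa'$ and the coordinates of $\xi,\xi',v,v'$. Its transcendence degree is at most $4d+6$.

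For a fixed point $z=(s,w)\in C_1$, put $t_z=\langle\xi,\sigma(z)\rangle$ and $u_z=\langle v,\sigma(z)\rangle$. These series and their first derivatives belong to $\mathbb K$. Since $C_1$ is spanning, it contains a non-empty connected open set on which $u_z(0)\ne0$. On that set, the continuous function $z\mapsto t_z'(0)=\langle\theta'(0),s\rangle+c'(0)$ is not constant, so it takes uncountably many values. We can thus choose $N=4d+7$ points $z_1,\dots,z_N$ there such that the numbers $t'_{z_j}(0)$ are linearly independent over $\mathbb Q$.

Let $z$ be one of these points, and put $g=\kappa/u_z$. Both $g$ and $g'$ lie in $\mathbb K$. Step 1 gives $we^{\alpha t_z}-e^{t_z}=g$. Differentiating in $\tau$ and eliminating $we^{\alpha t_z}$, we find
$$e^{t_z}=\frac{\alpha\,t_z'\,g-g'}{(1-\alpha)\,t_z'}\in\mathbb K.$$
The series $f_j=t_{z_j}-t_{z_j}(0)$ are linearly independent over $\mathbb Q$, and $\mathbb K$ contains every $f_j$ and $e^{f_j}$. By (Ax), its transcendence degree is at least $4d+7$, a contradiction.

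*Proof of Step 3.* Since $\theta$ is constant, $a_i=w_ie^{\alpha\langle\theta,s_i\rangle}$ and $b_i=e^{\langle\theta,s_i\rangle}$ depend on $x_i$ only. Put $m=Z^{-1}\sum_ib_is_i$. The first identity in (12) reads
$$(1-\alpha)c=\ln W-\ln Z,\qquad Wm=\sum_ia_is_i.$$
Thus each of $W$, $Z$, $Wm$ and $Zm$ is a sum of functions of one variable $x_i$.

Move each $x_i$ along its own curve in $O_i$, and let $\partial_i$ denote the derivative along that curve. For $i\ne j$, the operator $\partial_i\partial_j$ annihilates these four functions. Hence
$$0=\frac{\partial_i\partial_j(Wm)}W-\frac{\partial_i\partial_j(Zm)}Z=(1-\alpha)\big(\partial_ic\;\partial_jm+\partial_jc\;\partial_im\big).\tag{13}$$

We claim that the differential $D_im$ of $m$ with respect to $x_i$ does not vanish identically on any open sub-box. Otherwise, freeze the other variables and let $x_i$ range over a connected open set. Then $m$ is constant, and so is the vector
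$$u:=b_i(s_i-m)=-\sum_{j\ne i}b_j(s_j-m).$$
Thus $s_i=m+\lambda u$, where $\lambda=1/b_i$ solves $\lambda\exp(\langle\theta,m\rangle+\lambda\langle\theta,u\rangle)=1$. This equation has at most two solutions. By continuity, $s_i$ is constant on an open subset of a spanning cell, which is impossible.

Consequently, all the $D_im$ are non-zero on a dense open subset of $O$. At a point of this subset, choose curves with arbitrary velocities outside the kernels of the $D_im$. Choose a linear form $\varphi$ such that $\varphi(\partial_im)\ne0$ for all $i$. By (13), any two of the numbers $\partial_ic/\varphi(\partial_im)$ sum to zero. Since $n\ge3$, they all vanish. The vectors outside a proper subspace span the tangent space, so $D_ic=0$ for every $i$. By density and connectedness, $c$ is constant on $O$.

*Proof of Step 4.* Now $\xi$ is constant, and (11) vanishes on the box $O$. Each term $r_\xi(x_i)\sigma(x_i)$ is therefore constant on $O_i$. Its last coordinate shows that $r_\xi$ is constant on $O_i$. Since $s_i$ is not constant there, $r_\xi=0$ on $O_i$. It follows that, for $x\in O$,
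$$\nabla^2G_x(\xi)=-(1-\alpha)\sum_ie^{\langle\xi,\sigma(x_i)\rangle}\sigma(x_i)\sigma(x_i)^\top.$$
The spanning property lets us choose $x_1\in O_1,\dots,x_{d+1}\in O_{d+1}$ successively so that the vectors $\sigma(x_i)$ are linearly independent. The Hessian is then negative definite, contrary to (12). □

We now pass from cells to arbitrary laws. Say that a finite measure is *generic* on a definable set $C$ if it is concentrated on $C$ and vanishes on all definable sets of dimension less than $\dim C$.

**Lemma 3.** *(i) Every Borel probability $Q$ on $\mathsf X$ is a countable sum of non-null measures, each generic on some cell.*

*(ii) If $Q'$ and $Q''$ are generic on $C'$ and $C''$, then $Q'\otimes Q''$ is generic on $C'\times C''$.*

*Proof.* (i) Put $N_{-1}=\emptyset$. For $e=0,\dots,d+1$, choose $N_e\supset N_{e-1}$ of maximal $Q$-measure among the countable unions of cells in $\mathsf X$ of dimension at most $e$. The maximum is attained because this class is closed under countable unions, and $Q(N_{d+1})=1$.

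By maximality and (O1), $Q(D\setminus N_{e-1})=0$ for every definable $D$ of dimension less than $e$. The restriction of $Q$ to $N_e\setminus N_{e-1}$ thus vanishes on all such $D$, and is carried by countably many cells of dimension exactly $e$. Split it along disjoint Borel subsets of these cells, and discard the null pieces.

(ii) Let $D\subset C'\times C''$ be definable, with $\dim D<\dim C'+\dim C''$. By (O3), the points of $C'$ whose fiber has dimension $\dim C''$ form a definable set of dimension less than $\dim C'$. This set is $Q'$-null, and all other fibers are $Q''$-null. Fubini's theorem concludes. □

*Proof of Theorem 4.* In case (a), let $Q$ be the common law of the independent points $x_i=(s_i,w_i)$. Write $Q=\sum_jQ_j$ as in Lemma 3, with cells $C^{(j)}$. By (B1), $Q(\{\langle v,\sigma\rangle=0\})=0$ for every $v\ne0$. Since $Q(C^{(j)})>0$, each cell is spanning. Lemmas 2 and 3 show that $\mathcal B$ is null for every product $Q_{j_1}\otimes\dots\otimes Q_{j_n}$. Summing over the indices gives $Q^{\otimes n}(\mathcal B)=0$.

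In case (b), fix $y_1,\dots,y_n$ with $p(y_i)>0$ and whose statistics affinely span $\mathbb R^d$. Put
$$A_0(\theta)=\ln\sum_ie^{\langle\theta,s_i\rangle},\qquad B_0(\phi)=\ln\sum_ip(y_i)^{1-\alpha}e^{\langle\phi,s_i\rangle}.$$
Up to a term that does not depend on $\theta$,
$$\alpha^{-1}\ln\widehat\ell_{\alpha,n}(\eta_\diamond+\theta)=\alpha^{-1}B_0\big(\alpha\theta-(1-\alpha)\eta_\diamond\big)-A_0(\theta).$$
Both $\nabla A_0$ and $\nabla B_0$ are diffeomorphisms onto the interior of the convex hull of the $s_i$. Hence $\theta$ is critical if and only if
$$\eta_\diamond=\Psi(\theta):=\frac{\alpha\theta-(\nabla B_0)^{-1}(\nabla A_0(\theta))}{1-\alpha}.$$
At such a point, the Hessian equals $(1-\alpha)\,\nabla^2B_0\;D\Psi(\theta)$, with $\nabla^2B_0\succ0$ evaluated at $\alpha\theta-(1-\alpha)\eta_\diamond$. The objective is therefore Morse unless $\eta_\diamond$ is a critical value of $\Psi$.

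The critical values form a definable set, which is Lebesgue-null by Sard's theorem. It is thus a finite union of cells of dimension less than $d$, and is null for the law $\mathbb P$ of $\eta_\diamond$. The joint law of $(\eta_\diamond,y_1,\dots,y_n)$ has a density with respect to $\mathbb P\otimes\nu^{\otimes n}$, and the statistics almost surely span. Fubini's theorem completes the proof. □

### A.5 Results for the discretized algorithm

*Proof of Proposition 1.* For $t\in[0,1]$, the family with base measure $p^{(1-\alpha)(1-t)}\nu$ has the same mean space $F$. Let $\phi_t$ be its parameter with mean $\mathbf m_\alpha(\eta)$. Then $\phi_0=\alpha\eta$ and $\phi_1=\mathcal M_1(\eta)$, and $t\mapsto\phi_t$ is smooth by the implicit function theorem. Differentiating the mean constraint gives
$$\phi_t'=(1-\alpha)\,\mathrm{Cov}_t(S)^{-1}\mathrm{Cov}_t(S,\ln p),$$
where the covariances are taken under the distribution with parameter $\phi_t$.

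Thus $\phi_t'/(1-\alpha)$ is the slope of a weighted least squares regression of $\ln p$ on $(S,1)$. For positive weights and a design of full column rank, the least squares solution is a convex combination of the solutions of the non-singular square subsystems [Ben-Tal and Teboulle, 1990]. Hence $\phi_t'\in(1-\alpha)\Theta$, and integration over $t$ proves the first claim. The other two follow from it and from the convexity of $\Theta$. □

*Proof of Theorem 2.* Almost surely, $\widehat{\mathcal Q}_n$ is minimal and, by Theorem 4, $\widehat\ell_{\alpha,n}$ is Morse. Its critical points then form a closed discrete subset of the compact set $\Theta$, so they are finite in number. The family $\widehat{\mathcal Q}_n$ satisfies (B2), so Theorem 1 applies with $E_0=\mathbb R^d$. Every critical point has an invertible Hessian, and in particular $\rho\ne1$ there. Both assertions follow. □

*Proof of Proposition 2.* The proof has three steps.

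**Step 1: confinement.** Normalize the facet functions $h$ to have unit gradient, and let $c$ satisfy (4) for all of them. Choose $\delta>0$ with $\delta\le\min_hh(\mathbf m_1(\eta_0))$ and $c\delta^\alpha\ge2\delta$. If $\bar\varepsilon\le\delta$, then (4) and (5) keep the iterates in the compact set
$$\mathsf K=\{\eta:\ h(\mathbf m_1(\eta))\ge\delta\text{ for all }h\}.$$
Also $\mathcal M_1(\mathsf K)\subset\mathsf K$. Since $\mathbf m_1^{-1}$ is Lipschitz on $\mathbf m_1(\mathsf K)$, we have $\|\eta_{k+1}-\mathcal M_1(\eta_k)\|\le C_1\varepsilon_k$ for some $C_1$.

**Step 2: localization.** The set $\mathsf K$ contains finitely many critical points. Let $U$ be the union of the open balls of a small radius $r$ around them. By (8) and compactness, $L\circ\mathcal M_1-L\ge3\Delta$ on $\mathsf K\setminus U$ for some $\Delta>0$.

Choose a finite set of levels that meets every subinterval of length $\Delta$ of $[\min_{\mathsf K}L,\max_{\mathsf K}L]$, and avoids the values of $L$ at these critical points. For each such level $b$, (8) gives $L\circ\mathcal M_1>b$ on the compact set $\mathsf K\cap\{L\ge b\}$. For $\bar\varepsilon$ small enough, two implications follow.

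- If $L(\eta_k)\ge b$ for one of the levels, then $L(\eta_{k+1})\ge b$.
- If $\eta_k\notin U$, then $L(\eta_{k+1})\ge L(\eta_k)+2\Delta$.

Each visit to $\mathsf K\setminus U$ thus passes a new level, so there are finitely many such visits. For $r$ and $\bar\varepsilon$ small, continuity of $\mathcal M_1$ prevents a jump from one ball to another. The sequence therefore ends in the ball around a single critical point $\eta_\star$.

**Step 3: the error bound.** In the coordinates of (9), $z_{k+1}=(\mathrm{Id}+\Lambda)z_k+e_k$, where $\|e_k\|\le C_2(r\|z_k\|+\varepsilon_k)$ for large $k$. Project on a unit eigenvector of $\Lambda$ with eigenvalue $\lambda$. Let $\bar z$ and $\bar e$ be the upper limits of the absolute values of the projections of $z_k$ and $e_k$. Both are finite, and
$$\bar z\le(1+\lambda)\bar z+\bar e,\qquad(1+\lambda)\bar z\le\bar z+\bar e.$$
Hence $|\lambda|\bar z\le\bar e$. By the Morse property, no eigenvalue vanishes, so
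$$\limsup_k\|z_k\|\le C_3\Big(r\limsup_k\|z_k\|+\limsup_k\varepsilon_k\Big).$$
The constant $C_3$ can be taken independent of small $r$ and common to the finitely many critical points. Choosing $r\le1/(2C_3)$ at the start of Step 2 proves the claim. □
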